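\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{lemm}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fp}{\bullet}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nTr}[1]{\|#1\|_{\mathrm{Tr}}}
\newcommand{\nSp}[1]{\|#1\|_{\mathrm{Sp}}}
\newcommand{\nFr}[1]{\|#1\|_{\mathrm{Fr}}}
\newcommand{\nMax}[1]{\|#1\|_{\max}}
\newcommand{\nr}[1]{\|#1\|_{(r)}}

\title{Online prediction of low-rank sign matrices:\\
the price of polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

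\begin{document}
\maketitle

\begin{abstract}
We study online prediction of an $n\times n$ binary matrix, where the
algorithm competes with the signs of all matrices of rank $r$. No bound on a
norm or a margin is assumed. In exponential time one can achieve regret
$O(\sqrt{nrT\log n})$ over $T$ rounds, while ignoring the rank gives
$O(n\sqrt T)$. We show that efficient algorithms can barely improve on the
second bound, even for constant rank. Follow the Regularized Leader with the
log-determinant regularizer achieves $O(n^{1-1/(2r-2)}\sqrt T)$. If the
continuous learning with errors problem is exponentially hard, then every
polynomial-time algorithm, proper or not, has regret at least
$n^{1-O(\log r/r)}\sqrt T$. The main technical result is unconditional: a
Fourier kernel in dimension $O(\log n)$, such as the Walsh--Hadamard matrix,
is a linear combination of signs of rank-$r$ matrices with total weight
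$n^{O(\log r/r)}$. For the noise-free case we prove, also unconditionally,
that the largest margin complexity is $\Theta(n^{1/4})$ for rank $3$,
$\Theta(n^{1/3})$ for rank $4$, and at least $n^{1/2-O(1/\log r)}$ for rank
$r$. The first of these closes the gap in the known bounds on the discrepancy
of halfplanes.
\end{abstract}

\section{Introduction}

In online matrix prediction an algorithm is asked for entries of a matrix one
at a time, and its total loss is compared with that of the best matrix in a
fixed class. The difference is the regret. The leading example is
collaborative filtering with $n$ users and $n$ items. In each round,
(i) a user--item pair $(i,j)$ arrives, (ii) the algorithm guesses whether the
user likes the item, and (iii) the answer is revealed. The classical model for
such data gives each user a vector $u_i\in\R^r$, gives each item a vector
$v_j\in\R^r$, and predicts $\sgn\ip{u_i}{v_j}$. There are only
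$2^{O(nr\log n)}$ such predictors~\cite{SAJ}. So exponential weights achieves
regret $O(\sqrt{nrT\log n})$, in exponential time.

Efficient algorithms replace the rank by a norm. Hazan, Kale and
Shalev-Shwartz~\cite{HKS} gave a general algorithm for
$(\beta,\tau)$-decomposable classes, which include the balls of the trace norm
and of the max-norm. Moridomi, Hatano and Takimoto~\cite{MHT}, extending work
of Christiano~\cite{Chr}, removed a logarithmic factor by using Follow the
Regularized Leader (FTRL) with the log-determinant regularizer. This settles
the trace-norm problem. However, a low-rank sign pattern need not be realized
with a margin by any matrix of small norm~\cite{SS,HHL}. The question behind
these relaxations therefore remains: what regret can be achieved efficiently
against the low-rank model itself?

The known hardness results do not answer it. Those for matrix
completion~\cite{HMRW,CH} require the algorithm to output a matrix of low rank,
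which a predictor need not do. Awasthi et al.~\cite{ACLR} prove a computational
lower bound for online local learning, where the adversary may choose arbitrary
payoff tables over a large label set. Tiegel~\cite{Tie} and Diakonikolas, Kane
and Ren~\cite{DKR} derive hardness of agnostically learning halfspaces from
lattice assumptions. Their dimension is at least logarithmic in the running
time to be excluded, which in our setting means rank $\Omega(\log n)$.

We answer the question for large constant rank, up to a factor $O(\log r)$ in
the exponent that can be saved. Our contributions are as follows.
\begin{enumerate}
\item
Standard tools show that the FTRL with the log-determinant regularizer has
regret $O(n^{1-1/(2r-2)}\sqrt T)$ (Theorem~\ref{thm:upper}). This is only
slightly below the bound $O(n\sqrt T)$ obtained by predicting each entry
separately.

\item
Our main theorem is that little more can be saved. Under a lattice assumption,
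every polynomial-time algorithm has regret at least $n^{1-O(\log r/r)}\sqrt T$
(Theorem~\ref{thm:main}). So the ratio between efficient and optimal regret is
$n^{1/2-\epsilon}$ at a constant rank depending on $\epsilon$ and on the
running time, and no ratio beyond $O(\sqrt n)$ is possible. In the batch
setting we obtain a gap between $n^{1+\epsilon}$ and $n^{2-\epsilon}$ uniformly
sampled entries (Corollary~\ref{cor:batch}).

\item
The proof rests on a dimension reduction. It writes a $k$-dimensional Fourier
kernel as a combination of signs of rank-$r$ matrices, at a cost
$\exp(O(k\log r/r))$ (Proposition~\ref{prop:reduction}).

\item
In the noise-free case we show that norm-based mistake bounds cannot be better
than order $n^{3/2}$ for rank $3$, $n^{5/3}$ for rank $4$, and
$n^{2-O(1/\log r)}$ for rank $r$ (Theorem~\ref{thm:margin}). The first two
bounds are tight. Equivalently, the smallest discrepancy of $n$ points and $n$
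halfplanes is $\Theta(n^{-1/4})$. Ahmed et al.~\cite{ACHS}, improving on
Hatami, Hosseini and Lovett~\cite{HHL}, had placed it between
$\Omega(n^{-1/4}/\log n)$ and $O(n^{-1/6}\log^{3/2}n)$.
\end{enumerate}

\section{Problem setting}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. The
fractional part of $t$ is $\{t\}$, and the Euclidean norm of a vector is
$\|x\|$. For matrices, $X\fp Y=\sum_{i,j}X_{ij}Y_{ij}$, and $X\circ Y$ is the
entrywise product. The trace, spectral and Frobenius norms are $\nTr{\cdot}$,
$\nSp{\cdot}$ and $\nFr{\cdot}$. The max-norm of a real matrix is
\[
 \nMax{W}=\min\Bigl\{\max_{i,j}\|a_i\|\,\|b_j\| : W_{ij}=\ip{a_i}{b_j}\Bigr\},
\]
where the vectors may have any dimension. We use two standard facts. First,
\begin{equation}\label{eq:dual}
 \nMax{W}=\max_{p,q}\nTr{(\sqrt{p_iq_j}\,W_{ij})_{i,j}},
\end{equation}
where $p,q$ range over probability vectors~\cite{LSS}. Second, by
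Grothendieck's inequality, $W$ equals $2\nMax W$ times a convex combination of
matrices $\sigma\sigma'^\T$ with $\sigma,\sigma'\in\{-1,1\}^n$
(see, e.g., \cite{LS}).

\subsection{Online prediction of sign matrices}

Let $\calS_r$ be the set of $n\times n$ matrices $S_{ij}=\sgn\ip{u_i}{v_j}$,
where $u_i,v_j\in\R^r$ and no inner product is zero. This set is closed under
negating rows and columns. Throughout, $r\ge3$.

In each round $t=1,\dots,T$, the algorithm
\begin{enumerate}
\item is given a pair $(i_t,j_t)\in[n]\times[n]$,
\item outputs $\hat y_t\in[-1,1]$, and
\item is given $y_t\in\{-1,1\}$ and pays
$|\hat y_t-y_t|/2=(1-y_t\hat y_t)/2$.
\end{enumerate}
The payment is the error probability of a random sign with mean $\hat y_t$. The
regret is
\begin{equation}\label{eq:regret}
 Reg(T,\calS_r)=\frac12\Bigl(\max_{S\in\calS_r}\sum_{t=1}^T y_tS_{i_tj_t}
 -\sum_{t=1}^T y_t\hat y_t\Bigr).
\end{equation}
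The algorithm knows $n$, $r$ and $T$, and may be randomized. By polynomial time
we mean time $(nT)^{O(1)}$ with an exponent that does not depend on $r$.

\section{FTRL and its regret bound by standard derivations}

Following~\cite{HKS}, an $n\times n$ matrix $W$ is
$(\beta,\tau)$-decomposable if
$\left(\begin{smallmatrix}0&W\\W^\T&0\end{smallmatrix}\right)=P-Q$ for positive
semi-definite $P,Q$ with diagonal entries at most $\beta$ and
$\Tr(P+Q)\le\tau$.

\begin{prop}[Moridomi et al.~\cite{MHT}]\label{prop:MHT}
Suppose that all matrices in $\calW\subseteq[-1,1]^{n\times n}$ are
$(\beta,\tau)$-decomposable. For convex $G$-Lipschitz losses, the FTRL with the
log-determinant regularizer has regret $O(G\sqrt{\beta\tau T})$ against $\calW$.
\end{prop}

Each round solves a convex program of size polynomial in $n$. To apply the
proposition we bound the max-norm on $\calS_r$. The chaining argument is
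standard, and bounds of this form appear in~\cite{MN,MNT,ACHS}. We include a
proof that loses no logarithm.

\begin{lemm}\label{lem:chain}
Every $S\in\calS_r$ satisfies $\nMax S\le125\,n^{1/2-1/(2d)}$, where $d=r-1$.
\end{lemm}

\begin{proof}
After perturbing and scaling the vectors and negating some rows, we may assume
that $u_i=(u_i',1)$. Write $v_j=(v_j',v_j'')$ with $v'_j\in\R^d$. Any $d+1$
columns satisfy a nontrivial relation $\sum_jc_jv_j'=0$. Then
$\sum_jc_j\ip{u_i}{v_j}$ does not depend on $i$, so the rows cannot realize
both patterns $\pm\sgn c$ on the support of $c$. Thus the rows have VC
dimension at most $d$.

Fix probability vectors $p,q$ and write
$\tilde X=(\sqrt{p_iq_j}X_{ij})_{i,j}$. Let the distance between two rows be
the $q$-measure of the set where they differ. By Haussler's theorem~\cite{Hau},
for $\delta\le1$ a $\delta$-separated set of rows has size at most
$e(d+1)(2e/\delta)^d\le(17/\delta)^d$.

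Let $\delta_l=17\cdot2^ln^{-1/d}$, and let $L\ge0$ be the first index with
$\delta_L\ge1$. For $l<L$, obtain $S_l$ from $S$ by replacing each row by a
nearest member of a maximal $\delta_l$-separated set. Let $S_L=0$. For every
$l\le L$, the rank of $S_l$ is at most $n2^{-ld}$ and
$\nFr{\tilde S-\tilde S_l}\le2\sqrt{\delta_l}$. Now write
$S=(S-S_0)+\sum_{l<L}(S_l-S_{l+1})$ and use
$\nTr X\le\sqrt{\operatorname{rank}X}\,\nFr X$. Since $d\ge2$,
\[
 \nTr{\tilde S}\le2\sqrt{n\delta_0}
 +\sum_{l\ge0}\sqrt{2n2^{-ld}}\cdot4\sqrt{2^{l+1}\delta_0}
 \le30\sqrt{n\delta_0}.
\]
The lemma follows from \eqref{eq:dual}.
\end{proof}

\begin{theo}\label{thm:upper}
The FTRL with the log-determinant regularizer achieves
\[
 Reg(T,\calS_r)=O\bigl(n^{1-1/(2r-2)}\sqrt T\bigr),
\]
where the hidden constant is absolute.
\end{theo}

\begin{proof}
Let $\gamma$ be the bound of Lemma~\ref{lem:chain}. Write $S=UV^\T$, where all
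rows of $U$ and $V$ have squared norm at most $\gamma$. The matrices
$P=\frac12\binom UV\binom UV^\T$ and $Q=\frac12\binom U{-V}\binom U{-V}^\T$
show that $S$ is $(\gamma/2,2n\gamma)$-decomposable. Apply
Proposition~\ref{prop:MHT}.
\end{proof}

The same bound holds against the convex hull of $\calS_r$. With $r+1$ in place
of $r$, this hull contains $(g(\ip{u_i}{v_j}))_{i,j}$ for every nondecreasing
$g:\R\to[-1,1]$. Clipped and logistic predictions are therefore covered as
well.

\section{Continuous learning with errors}

Our computational lower bound uses the continuous learning with errors (CLWE)
problem of Bruna, Regev, Song and Tang~\cite{BRST}. A secret $w$ is drawn
uniformly from the sphere of radius $\lambda\sqrt k$ in $\R^k$. A CLWE sample is
\[
 \bigl(x,\{\ip xw+\xi\}\bigr),\qquad
 x\sim N(0,I_k/2\pi),\quad \xi\sim N(0,1/2\pi),
\]
with $x$ and $\xi$ drawn afresh for each sample. In a null sample the second
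component is instead uniform on $[0,1)$ and independent of $x$.

\begin{assu}[Exponential hardness of CLWE]\label{as:clwe}
There are constants $\lambda\ge2$ and $c>0$ such that, for all large $k$, no
randomized circuit of size $2^{ck}$ distinguishes CLWE samples with a common
secret from null samples with advantage $2^{-ck}$.
\end{assu}

Real numbers are given to $k^2$ bits. This changes the probabilities below by
$2^{-\Omega(k^2)}$, which we ignore.

Bruna et al.\ give a quantum reduction to CLWE with $\lambda\ge2$ from
approximating worst-case lattice problems within polynomial factors. The
reduction preserves the dimension $k$, and it applies even when the noise is
much smaller than ours. The best known algorithms for these lattice problems
take time $2^{\Theta(k)}$. The reduction is stated for polynomial time, so we
assume the exponential form directly.

\section{Main results}

We construct a random sign matrix that looks uniform to efficient algorithms
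but is correlated with a member of $\calS_r$. No efficient algorithm can
predict its entries, so the correlation turns into regret. This route to lower
bounds for improper learning is well known; see, e.g., \cite{DLS}. CLWE in
dimension $k=O(\log n)$ supplies a pseudorandom matrix correlated with
$\cos(2\pi\ip{x_i}{w_j})$. The difficulty is to pass from dimension $k$ to
constant rank while losing only a small power of $n$.

\subsection{A general dimension reduction}

\begin{defi}
For a complex $n\times n$ matrix $F$, let
\[
 \nr F=\min\Bigl\{\sum_{S\in\calS_r}|c_S| :
 F=\sum_{S\in\calS_r}c_SS,\ c_S\in\mathbb C\Bigr\}.
\]
\end{defi}

This is a norm, because the rank-one sign matrices span all matrices. Taking
the real part does not increase it. Neither does replacing some rows by zero,
since the result is the average of $F$ and a copy of $F$ with those rows
negated. As $\calS_r=-\calS_r$, every real matrix $Y$ satisfies
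\begin{equation}\label{eq:corr}
 |Y\fp F|\le\nr F\max_{S\in\calS_r}Y\fp S.
\end{equation}

We can handle two kinds of phases. The first kind has low dimension, and its
cost is linear in its size. This is the familiar fact that a periodic function
correlates with a threshold, as used in~\cite{Tie,DKR}.

\begin{lemm}\label{lem:lowdim}
Let $u_i,v_j\in\R^{r-1}$ satisfy $|\ip{u_i}{v_j}|\le R$ for all $i,j$. Then
$F_{ij}=\chi(\ip{u_i}{v_j})$ satisfies $\nr F\le1+2\pi R$.
\end{lemm}

\begin{proof}
For $|t|\le R$,
\[
 \chi(t)=\frac{\chi(R)+\chi(-R)}2+\frac12\int_{-R}^R\chi'(s)\sgn(t-s)\,ds.
\]
The all-ones matrix is in $\calS_r$. So is $(\sgn(\ip{u_i}{v_j}-s))_{i,j}$, for
all but finitely many $s$. Finally, $|\chi'|=2\pi$.
\end{proof}

The second kind has any dimension and needs no additional rank, but its cost is
exponential in its size.

\begin{lemm}\label{lem:small}
Let $a_i,b_j\in\R^k$ satisfy $\|a_i\|\,\|b_j\|\le\rho$ for all $i,j$, and let
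$D_{ij}=\chi(\ip{a_i}{b_j})$. Then $\nr{D\circ F}\le2e^{2\pi\rho}\nr F$ for
every $F$.
\end{lemm}

\begin{proof}
Entrywise multiplication by a rank-one sign matrix permutes $\calS_r$. So
Grothendieck's inequality gives $\nr{W\circ F}\le2\nMax W\nr F$ for every real
$W$. The matrix
$W^{(l)}_{ij}=\ip{a_i}{b_j}^l=\ip{a_i^{\otimes l}}{b_j^{\otimes l}}$ has
max-norm at most $\rho^l$. Now apply the triangle inequality to
$D=\sum_{l\ge0}(2\pi\sqrt{-1})^lW^{(l)}/l!$.
\end{proof}

To reduce the dimension we pack many coordinates into the digits of one number.
Such packing underlies the trade-off between modulus and dimension for learning
with errors~\cite{BLPRS}, and related encodings are used in fine-grained
complexity~\cite{Wil,Che}. To make the packing error negligible, one would take
a base polynomial in $k$. That would force the rank to grow like $\log\log n$.
We use a base independent of $k$. The error in the phase is then of order
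$k/r$, which is far from negligible, but Lemma~\ref{lem:small} corrects it
exactly.

\begin{prop}\label{prop:reduction}
Let $\lambda\ge1$ and $B=\lceil\lambda r\rceil$. Let $x_i,w_j\in\R^k$ satisfy
$\|x_i\|\le\sqrt k$ and $\|w_j\|\le\lambda\sqrt k$. Then
$F_{ij}=\chi(\ip{x_i}{w_j})$ satisfies
\[
 \nr F\le\Lambda:=30k\,e^{4\pi k/r}B^{1+2k/(r-1)}.
\]
\end{prop}

\begin{proof}
Obtain $a_i\in\mathbb Z^k$ by rounding each coordinate of $Bx_i$ toward zero.
Then
\begin{equation}\label{eq:round}
 \|a_i\|\le B\sqrt k,\qquad
 \|x_i-a_i/B\|\,\|w_j\|\le\lambda k/B\le k/r.
\end{equation}

Split the coordinates into $r-1$ groups of size at most
$h=\lceil k/(r-1)\rceil$. Index them by pairs $(g,l)$, where $g$ is the group
and $l=0,1,\dots$ is the position within it. Let $Q=B^2$, and define
\[
 s_{j,g,l}=\bigl\lfloor Q\{w_{j,g,l}/B\}\bigr\rfloor,\qquad
 v_{j,g}=\sum_ls_{j,g,l}Q^{-l-1},\qquad
 u_{i,g}=\sum_la_{i,g,l}Q^l .
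\]
Thus $u_i,v_j\in\R^{r-1}$, and the $s_{j,g,l}$ are the base-$Q$ digits of
$v_{j,g}\in[0,1)$. Both $\{w_{j,g,l}/B\}$ and $\{Q^lv_{j,g}\}$ lie in
$[s_{j,g,l}/Q,(s_{j,g,l}+1)/Q)$. Hence
\[
 w_{j,g,l}/B\equiv Q^lv_{j,g}+\delta_{j,g,l}\pmod 1,
 \qquad|\delta_{j,g,l}|\le1/Q .
\]
Multiplying by the integers $a_{i,g,l}$ and summing gives
$\ip{a_i/B}{w_j}\equiv\ip{u_i}{v_j}+\ip{a_i}{\delta_j}\pmod1$. We obtain the
exact factorization
\begin{equation}\label{eq:factor}
 F_{ij}=\chi\bigl(\ip{x_i-a_i/B}{w_j}\bigr)\,
 \chi\bigl(\ip{a_i}{\delta_j}\bigr)\,\chi\bigl(\ip{u_i}{v_j}\bigr).
\end{equation}

Lemma~\ref{lem:small} applies with $\rho=k/r$ to the first factor by
\eqref{eq:round}, and to the second because
$\|a_i\|\,\|\delta_j\|\le Bk/Q\le k/r$. For the third factor,
\[
 |\ip{u_i}{v_j}|\le\|a_i\|_1Q^{h-1}\le R:=kB^{1+2k/(r-1)} .
\]
By Lemma~\ref{lem:lowdim}, $\nr F\le4e^{4\pi k/r}(1+2\pi R)\le\Lambda$.
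\end{proof}

The exponent is optimal up to the factor $\log r$, as the following example
shows. It may be compared with the theorem of Alman and Williams~\cite{AW} that
the Walsh--Hadamard matrix is not rigid, which concerns much larger ranks and
much closer agreement.

\begin{coro}
Let $H$ be the Walsh--Hadamard matrix of order $n=2^k$. For fixed $r$ and large
$n$,
\[
 n^{1/(2r-2)}/125\le\nr H\le n^{O(\log r/r)}.
\]
\end{coro}

\begin{proof}
For the upper bound, write $H_{xy}=\chi(\ip x{y/2})$ with $x,y\in\{0,1\}^k$.
For the lower bound, $\nMax H\ge\nTr H/n=\sqrt n$, while
Lemma~\ref{lem:chain} gives $\nMax H\le125\,n^{1/2-1/(2r-2)}\nr H$.
\end{proof}

\subsection{The computational lower bound}

The next lemma provides the hard matrix. Using the same sample points with many
secrets is the synthesizer construction of Naor and Reingold~\cite{NR}.

\begin{lemm}[Main lemma]\label{lem:main}
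Suppose that Assumption~\ref{as:clwe} holds. For every $C\ge1$ there is
$A_0\ge1$ with the following property. For every fixed $r\ge3$ and all large
$n$, there is a random matrix $Y\in\{-1,1\}^{n\times n}$ such that:
\begin{enumerate}
\item[(a)] $|\E f(Y)-\E f(Y^0)|\le n^{-C}$ for every randomized circuit $f$ of
size $n^C$ with values in $[-1,1]$, where $Y^0$ is a uniform sign matrix;
\item[(b)] $\E\max_{S\in\calS_r}Y\fp S\ge n^{2-A_0\ln r/r}$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $k=\lceil(C+4)(\log_2n)/c\rceil$, so that $2^{ck}\ge n^{C+4}$. Draw points
$x_1,\dots,x_n$, secrets $w_1,\dots,w_n$ and noises $\xi_{ij}$ independently,
as in CLWE. Let $z_{ij}=\{\ip{x_i}{w_j}+\xi_{ij}\}$. Given these, let the
$Y_{ij}$ be independent signs with means $\cos(2\pi z_{ij})$.

(a) Define $Y^j$ in the same way, except that the numbers $z_{ij'}$ with $j'>j$
are independent and uniform. Then $Y^n=Y$, and $Y^0$ is a uniform sign matrix.
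If (a) fails, then $|\E f(Y^j)-\E f(Y^{j-1})|>n^{-C-1}$ for some $j$.

Given $n$ challenge samples $(x_i,z_i)$, put $z_{ij}=z_i$. Generate the earlier
columns from the same $x_i$ with fresh secrets, and the later columns
uniformly. Draw the signs, and accept with probability $(1+f)/2$. The matrix
has the law of $Y^j$ for CLWE samples and the law of $Y^{j-1}$ for null
samples. This test has size at most $n^{C+4}$ and advantage at least
$n^{-C-1}/2$, contrary to the assumption.

(b) Let $F_{ij}=\cos(2\pi\ip{x_i}{w_j})$ if $\|x_i\|\le\sqrt k$, and $F_{ij}=0$
otherwise. Apply Proposition~\ref{prop:reduction} with each long $x_i$ replaced
by $0$, take the real part, and set the corresponding rows to zero. This shows
that $\nr F\le\Lambda$ always.

Averaging over the noise gives
$\E[Y_{ij}\mid x_i,w_j]=e^{-\pi}\cos(2\pi\ip{x_i}{w_j})$. Since
$\ip{x_i}{w_j}$ is a centered Gaussian, $\E\cos(4\pi\ip{x_i}{w_j})\ge0$, and so
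$\E\cos^2(2\pi\ip{x_i}{w_j})\ge1/2$. By Markov's inequality,
$\Pr[\|x_i\|^2>k]\le1/(2\pi)$. Therefore
\[
 \E[Y_{ij}F_{ij}]\ge e^{-\pi}\Bigl(\frac12-\frac1{2\pi}\Bigr)
 \ge\frac{e^{-\pi}}3 .
\]
By \eqref{eq:corr}, $\E\max_SY\fp S\ge n^2/(3e^\pi\Lambda)$. Finally,
\[
 \ln\Lambda\le\ln(60k\lambda r)+\frac kr\bigl(4\pi+3\ln(2\lambda r)\bigr).
\]
For fixed $r$ the first term is $o(\log n)$. So (b) holds with a constant $A_0$
that depends only on $C$, $c$ and $\lambda$.
\end{proof}

\begin{theo}[Main theorem]\label{thm:main}
Suppose that Assumption~\ref{as:clwe} holds. For every $C\ge2$ there is a
constant $A$ with the following property. Fix any $r\ge A^2$ and any online
algorithm with total running time at most $n^C$. For all large $n$ and all $T$
with $n^2\le T\le n^C$, there is a sequence of $T$ examples, fixed in advance,
on which
\[
 \E\,Reg(T,\calS_r)\ge n^{1-A\ln r/r}\sqrt T .
\]
\end{theo}

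\begin{proof}
Let $m$ be the largest odd integer not exceeding $T/n^2$, so that
$m\ge T/(3n^2)$. Given a sign matrix $Y$, build a sequence as follows. For each
entry $(i,j)$, draw $m$ fair signs, and negate them all if their majority
differs from $Y_{ij}$. Present the entry $m$ times with these labels. Fill the
remaining rounds with a fixed entry and independent fair labels.

Let $f(Y)=\frac1T\sum_ty_t\hat y_t$, where the $\hat y_t$ are the predictions
of the algorithm on this sequence. For large $n$, this is computed by a
randomized circuit of size $n^{C'}$, where $C'\ge C$ depends only on $C$. Take
$Y$ and $A_0$ from Lemma~\ref{lem:main} with exponent $C'$, and let $A=2A_0$.

For a uniform matrix $Y^0$, all $T$ labels are independent and fair, so
$\E f(Y^0)=0$. By (a), the sequence built from $Y$ satisfies
\[
 \E\sum_ty_t\hat y_t\le Tn^{-C'}\le1 .
\]

Now let $S\in\calS_r$ maximize $Y\fp S$. Given $Y$, the sum of the $m$ labels
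of entry $(i,j)$ has mean $\mu Y_{ij}$, where $\mu$ is the expected absolute
value of a sum of $m$ fair signs. Khintchine's inequality gives
$\mu\ge\sqrt{m/2}$. The remaining rounds contribute zero in expectation. By (b),
\[
 \E\sum_ty_tS_{i_tj_t}=\mu\,\E[Y\fp S]\ge n^{1-A_0\ln r/r}\sqrt{T/6}.
\]

The condition $r\ge A^2$ implies $A\ln r/r\le1$. So by \eqref{eq:regret} the
expected regret is at least $n^{1-A\ln r/r}\sqrt T$ for large $n$. The random
sequence does not depend on the predictions, so one of its values attains this
bound.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:main} together show that the exponent
which a polynomial-time algorithm can save over $n\sqrt T$ lies between
$\Omega(1/r)$ and $O(\log r/r)$. The obstacle does not come from the
adversarial order of the examples. It is already present for uniformly sampled
entries.

\begin{coro}\label{cor:batch}
Suppose that Assumption~\ref{as:clwe} holds. For every $C\ge2$ there is a
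constant $A$ with the following property. Fix $r\ge A^2$ and let
$\epsilon=n^{-A\ln r/r}$. Consider an algorithm that sees at most
$\epsilon n^2$ independent uniformly random entries of a sign matrix $Y$, and
outputs $\hat Y\in[-1,1]^{n\times n}$ in time $n^C$. For all large $n$ there is
a matrix $Y$ such that
\[
 \E\,\mathrm{err}(\hat Y)\ge\min_{S\in\calS_r}\mathrm{err}(S)+\epsilon,
 \quad\text{where}\quad
 \mathrm{err}(X)=\frac1{2n^2}\sum_{i,j}|X_{ij}-Y_{ij}|.
\]
\end{coro}

\begin{proof}
Let $f(Y)=Y\fp\hat Y/n^2$, and choose $Y$, $A_0$ and $A=2A_0$ as above. For a
uniform matrix the unseen entries contribute zero in expectation, so
$\E f(Y^0)\le\epsilon$. By Lemma~\ref{lem:main}, the expected excess error on
$Y$ is at least $\frac12(\sqrt\epsilon-\epsilon-n^{-2})$. Since
$1/n\le\epsilon=o(1)$, this exceeds $\epsilon$ for large $n$.
\end{proof}

In contrast, empirical risk minimization over $\calS_r$ reaches excess error
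$\epsilon/2$ from $O(nr\log n/\epsilon^2)=n^{1+O(\log r/r)}$
entries~\cite{SAJ}.

\subsection{The noise-free case}

Suppose now that the labels are exactly the entries of some $S\in\calS_r$. Call
a real matrix $W$ a \emph{realization} of $S$ if $S_{ij}W_{ij}\ge1$ for all
$i,j$. The margin complexity $\mathrm{mc}(S)$ is the least max-norm of a
realization. Up to a constant factor, it is the reciprocal of the discrepancy
of $S$ in communication complexity~\cite{LS}. Herbster, Pasteris and
Pontil~\cite{HPP} give an algorithm that makes
$O(n\,\mathrm{mc}(S)^2\log n)$ mistakes.

We can also predict the sign of the output of the FTRL, and update only on
mistakes. Each update has loss at least $1/2$, so Theorem~\ref{thm:upper} gives
$O(n^{2-1/(r-1)})$ mistakes. One might hope to do much better by choosing a
good realization, possibly of high rank. The next theorem rules this out
without any assumption.

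Like~\cite{HHL,ACHS}, we apply Fourier analysis to points and hyperplanes from
a grid. We round the offsets of the hyperplanes more coarsely, and we use a
band-limited weight with vanishing moments.

Fix $d\ge2$, and let $m=\lfloor d/2\rfloor$ and $K=2m+2$. Define
\[
 \phi(t)=\Bigl(\frac{\sin(\pi t/K)}{\pi t/K}\Bigr)^K .
\]
This function is nonnegative and has finite moments up to order $2m$. Let $p$
be the monic polynomial of degree $m$ that is orthogonal to all lower degrees
with respect to the weight $\phi$, and let $\psi=p\phi$. For a positive integer
$M$, index rows by $(x,a)\in[M]^{d-1}\times[M]$ and columns by
$(y,b)\in[M]^{d-1}\times\{-m,\dots,dM\}$. Define
\[
 t_{(x,a),(y,b)}=\frac{\ip xy}M+a-b,\qquad
 \Psi_{(x,a),(y,b)}=\psi\bigl(t_{(x,a),(y,b)}\bigr).
\]

\begin{lemm}\label{lem:witness}
There are constants $c_d,C_d>0$, depending only on $d$, such that
\[
 \sum_{i,j}|\Psi_{ij}|\ge c_dM^{2d-1},\qquad\nSp\Psi\le C_dM^{(d-1)/2}.
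\]
\end{lemm}

The proof is in the Appendix.

\begin{theo}\label{thm:margin}
Let $d\ge2$, $m=\lfloor d/2\rfloor$, $r=\binom{d+m}m$ and $n\ge2d$. There is
$S\in\calS_r$ such that every realization $W$ of $S$ satisfies
\[
 \nTr W=\Omega_d\bigl(n^{3/2-1/(2d)}\bigr).
\]
Consequently $\mathrm{mc}(S)=\Omega_d(n^{1/2-1/(2d)})$, and every
$(\beta,\tau)$-decomposable realization has $\beta\tau=\Omega_d(n^{2-1/d})$.
\end{theo}

\begin{proof}
Let $M=\lfloor(n/2d)^{1/d}\rfloor$. The matrix $\Psi$ has $M^d$ rows and at
most $2dM^d\le n$ columns. Let $S_{ij}=\sgn(p(t_{ij})+\eta)$, where $\eta>0$ is
smaller than every nonzero $|p(t_{ij})|$. In each column, $p(t_{ij})+\eta$ is a
polynomial of degree at most $m$ in the $d$ coordinates of the row index. So
these numbers form a matrix of rank at most $r$. Repeating rows and columns
turns $S$ into a member of $\calS_r$.

Let $W'$ be the restriction of a realization $W$ to the original rows and
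columns. Each nonzero $\Psi_{ij}$ has the sign $S_{ij}$, so
\[
 \sum_{i,j}|\Psi_{ij}|\le W'\fp\Psi\le\nTr{W'}\nSp\Psi\le\nTr W\nSp\Psi .
\]
Lemma~\ref{lem:witness} gives $\nTr W=\Omega_d(M^{(3d-1)/2})$, which is the
first claim. By \eqref{eq:dual}, $\nMax W\ge\nTr W/n$. Finally, any
decomposition has $\Tr(P+Q)\ge2\nTr W$. This trace is at most $\tau$ and at
most $4n\beta$, so $\beta\tau\ge\nTr W^2/n$.
\end{proof}

\begin{coro}
The maximum of $\mathrm{mc}(S)$ over $S\in\calS_r$ is $\Theta(n^{1/4})$ for
$r=3$, $\Theta(n^{1/3})$ for $r=4$, and $\Omega_r(n^{1/2-O(1/\log r)})$ in
general.
\end{coro}

\begin{proof}
The choices $d=2$ and $d=3$ give $r=3$ and $r=4$, and Lemma~\ref{lem:chain}
gives the matching upper bounds. For $r\ge8$, take
$d=\lfloor\frac23\log_2r\rfloor$ and use $\binom{d+m}m\le2^{3d/2}\le r$.
\end{proof}

For $d=2$ we have $p(t)=t$. The matrix $S$ then records whether the point
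$(x,a)$ lies in the halfplane $xy/M+a\ge b$. This gives the statement about
halfplanes in the Introduction.

\section{Conclusion}

We studied online collaborative filtering against the signs of low-rank
matrices. Under exponential hardness of CLWE, a large constant rank lets
efficient algorithms save only a small power of $n$ over the trivial regret.
The FTRL with the log-determinant regularizer attains the best possible saving
in the exponent, up to a factor $O(\log r)$. We also determined the worst-case
margin complexity for ranks $3$ and $4$, and showed that its exponent tends to
the trivial value $1/2$ as the rank grows.

Our results leave three points unresolved. (i) The factor $\log r$ between
Theorems~\ref{thm:upper} and~\ref{thm:main} remains. (ii) The constant $A$
grows with the exponent of the running time, so algorithms running in time
$n^{f(r)}$ are not excluded. (iii) In the noise-free case our lower bound
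concerns norm-based guarantees only, and for $r\ge5$ it does not match
Lemma~\ref{lem:chain}.

\appendix
\section{Proof of Lemma~\ref{lem:witness}}

We use the large sieve inequality in the following form.

\begin{lemm}[Montgomery and Vaughan~\cite{MV}]\label{lem:sieve}
If the real numbers $\alpha_1,\dots,\alpha_M$ are pairwise at distance at least
$\delta>0$ modulo $1$, then the matrix $(\chi(\alpha_xy))_{x,y\in[M]}$ has
squared spectral norm at most $M+1/\delta$.
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
We start with the sum of the entries. Fix $x,a,y$ and let
$t_0=\ip xy/M+a\in(0,dM]$. For $l=0,\dots,m$, the index
$b=\lfloor t_0\rfloor-l$ is in range and gives $t=\{t_0\}+l\in[0,K/2]$. On this
interval, $\phi\ge(2/\pi)^K$. The $m$-th finite difference of the monic
polynomial $p$ equals $m!$. So $|p|\ge m!/2^m\ge1/2$ at one of these $m+1$
points. Summing over the $M^{2d-1}$ triples $(x,a,y)$ proves the first bound,
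with $c_d=\frac12(2/\pi)^K$.

For the spectral norm, let $\hat\psi(\theta)=\int\psi(t)\chi(-\theta t)\,dt$.
The Fourier transform of $\phi$ is the $K$-fold convolution of a function
supported on $[-\frac1{2K},\frac1{2K}]$. So it is supported on
$[-\frac12,\frac12]$. The same holds for $\hat\psi$, which is a linear
combination of derivatives of $\hat\phi$. Moreover, $t^m\psi(t)$ is integrable,
and $\int t^l\psi(t)\,dt=0$ for $l<m$ by the choice of $p$. Taylor's theorem
and Fourier inversion give
\[
 |\hat\psi(\theta)|\le C'_d|\theta|^m,\qquad
 \psi(t)=\int_{-1/2}^{1/2}\hat\psi(\theta)\chi(\theta t)\,d\theta .
\]

Let $f$ and $g$ be real unit vectors indexed by the rows and the columns. Put
\[
 f_\theta(x)=\sum_af(x,a)\chi(\theta a),\qquad
 g_\theta(y)=\sum_bg(y,b)\chi(-\theta b),
\]
and let $E_\theta=(\chi(\theta xy/M))_{x,y\in[M]}$. Then
\[
 f^\T\Psi g=\int_{-1/2}^{1/2}\hat\psi(\theta)\,
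 f_\theta^\T E_\theta^{\otimes(d-1)}g_\theta\,d\theta .
\]
For $0<|\theta|\le1/2$, the numbers $\theta x/M$ with $x\in[M]$ are pairwise at
distance at least $|\theta|/M$ modulo $1$. By Lemma~\ref{lem:sieve},
$\nSp{E_\theta}^2\le2M/|\theta|$. Since $m\ge(d-1)/2$,
\[
 |\hat\psi(\theta)|\,\nSp{E_\theta}^{d-1}\le C'_d(2M)^{(d-1)/2}.
\]
By Parseval's identity and the Cauchy--Schwarz inequality,
$\int_{-1/2}^{1/2}\|f_\theta\|\,\|g_\theta\|\,d\theta\le1$. Hence
$\nSp\Psi\le C'_d(2M)^{(d-1)/2}$.
\end{proof}

\end{document}
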